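# The Precision-Recall Trade-offs That Can Be Learned from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision and recall separate the quality of a generative model from its diversity. Each point of the precision-recall curve is measured by an $f$-divergence, the PR-divergence, which suggests minimising that divergence to obtain a chosen trade-off. Training, however, only sees samples. In this paper, we determine exactly which trade-offs can be learned with high confidence when the model class contains a generator with precision $\alpha$ and recall $\beta$. A non-trivial guarantee exists if and only if $\beta>1/2$. The best guarantee is reached by minimising an explicit weighted sum of PR-divergences, with a number of samples logarithmic in the size of the class and independent of the dimension. For $\beta>1/2$, the PR-divergence is an optimal training loss for its own objective if and only if $\beta\le 2/3$ or $\alpha=1$. At $\beta=1$ it guarantees recall $\alpha$, while the optimum is asymptotic to $\log\log(1/\alpha)/\log(1/\alpha)$ as $\alpha\to0$. A special case replaces Yatracos' bound $3\,\mathrm{OPT}$ in total variation by the exact optimal function of $\mathrm{OPT}$.

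## 1 Introduction

A generative model of limited capacity cannot reproduce its target. It has to compromise between realistic samples (precision) and coverage of the data (recall). Verine et al. (2023a) showed that each such compromise corresponds to a PR-divergence $D_\lambda$. They asked whether a model can be trained to reach a prescribed trade-off, and proposed to minimise an estimate of $D_\lambda$ supplied by a discriminator.

This answers the question when the discriminator knows the likelihood ratio. On a large domain, however, $D_\lambda$ cannot be estimated from a reasonable number of samples. The target can have fine structure that no sample reveals, and this structure affects different models differently. We therefore ask the following.

**Question 1.** *If the class contains a model with precision $\alpha$ and recall $\beta$, which trade-offs can training on samples be relied on to deliver?*

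Since the objective cannot be evaluated, there is also no reason for its estimate to be the best training loss.

**Question 2.** *Which divergence should be minimised to obtain these trade-offs?*

Our contributions answer both questions.

- We determine the learnable trade-offs for every $(\alpha,\beta)$ (Theorem 4.2). They are reached within $\varepsilon$ from $O(\varepsilon^{-2}\log(N/\delta))$ samples, for $N$ models and failure probability $\delta$. No number of samples allows a better guarantee. We also find the exact guarantee in expectation at the prescribed slope (Theorem 4.4).
- We construct an optimal training divergence, and determine exactly when the PR-divergence matches it (Theorem 5.2).
- For $\lambda\ge1$, one learner is optimal without knowing the quality of the best model (Theorem 6.1). At $\lambda=1$ this gives the sharp error bound for selecting a density in total variation (Corollary 6.2).

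**Notation:** $P$ is the target and $Q_1,\dots,Q_N$, with $N\ge2$, are known models on an arbitrary measurable space. Lower case letters denote densities with respect to a common dominating measure. We write $z_+=\max(z,0)$ and $\mathrm{TV}(P,Q)=\frac12\int|p-q|$. All proofs are in Appendix A.

## 2 Related works

Precision-recall curves for distributions are due to Sajjadi et al. (2018) and Simon et al. (2019). Verine et al. (2023a,b) turned them into training objectives and decomposed $f$-divergences into PR-divergences. Their error bound assumes a nearly optimal discriminator. Liu et al. (2021) study how to estimate related frontiers after quantisation. Cohen et al. (2024) study agnostic learning for a different notion of precision and recall, defined for set-valued predictors.

The case $\lambda=1$ is hypothesis selection. Yatracos (1985) selects a model with error at most $3\,\mathrm{OPT}+\varepsilon$, where $\mathrm{OPT}=\min_j\mathrm{TV}(P,Q_j)$. Bousquet, Kane and Moran (2019) proved that the factor 3 is optimal, obtained the factor 2 for outputs outside the class, and asked about other $f$-divergences. The sample size for the factor 2 was improved by Bousquet et al. (2021) and made optimal by Kale et al. (2026) and Aamand et al. (2026). Modak et al. (2025) bound the factor for Hellinger distance. Approximation factors cannot answer Question 1: our results imply that no finite factor exists for $D_\lambda$ when $\lambda\ne1$.

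We borrow three ideas. Replacing the target by a proxy that satisfies one-sided inequalities comes from Bousquet, Kane and Moran. We implement it with exponential weights (Freund and Schapire, 1997), in the spirit of the later factor-2 work. Hiding fine structure by a birthday argument is also used in their lower bound. Passing from inequalities on cycles to a shortest-path potential is classical (Rockafellar, 1966).

## 3 Background

### 3.1 Precision-Recall curves and divergences

A model $Q$ *achieves* $(\alpha,\beta)\in(0,1]^2$ if $P\ge\beta\mu$ and $Q\ge\alpha\mu$ for some probability measure $\mu$. The recall and precision at slope $\lambda>0$ are
$$\beta_\lambda(P\Vert Q)=\int\min(p,q/\lambda),\qquad \alpha_\lambda=\lambda\beta_\lambda .$$
Thus $Q$ achieves $(\alpha,\beta)$ exactly when $\beta_\lambda(P\Vert Q)\ge\beta$ for $\lambda=\alpha/\beta$.

For convex $f$ with $f(1)=0$, let $D_f(P\Vert Q)=\int qf(p/q)$. The PR-divergence is $D_\lambda=\min(1,\lambda)-\alpha_\lambda$, generated by $f(z)=\max(\lambda z,1)-\max(\lambda,1)$. In particular $D_1=\mathrm{TV}$.

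### 3.2 Learning a trade-off

A *learner* knows the class, receives $n$ independent samples from $P$, and returns a model $\widehat Q$ of the class. It may be randomised and use unlimited computation. A target is *admissible* for $(\alpha,\beta)$ if some model of the class achieves $(\alpha,\beta)$.

From now on $\lambda=\alpha/\beta$. We evaluate $\widehat Q$ at an arbitrary slope $\lambda'>0$, chosen before training, and put $\kappa=\lambda/\lambda'$. Recall $b$ at slope $\lambda'$ means that the pair $(\lambda'b,b)$ is achieved. The best guarantee for each $\lambda'$ therefore describes the whole frontier of learnable pairs.

## 4 The learnable Precision-Recall trade-offs

### 4.1 The exact frontier

We begin with an example. Split $[0,1]$ into thirds, and consider three models whose densities on these thirds are the cyclic shifts of $(0,1,2)$. Let the target have mass $1/3$ in each third. It consists of narrow spikes in the first, is uniform in the second, and has density 2 on a finely scattered half of the last.

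The model $(0,1,2)$ then achieves $(2/3,2/3)$, while the model $(2,0,1)$ has recall about $1/6$ at slope 1. Yet the samples look uniform. By symmetry, whichever model is selected may be the bad one.

In general, the obstruction consists of longer cycles, built from the following pieces.

**Definition 4.1.** A *run* is a finite sequence of numbers $u_i\ge1$. For $s,\theta\in[0,1]$ and $k\ge1$, set
$$\phi_k(\theta)=\inf_{u_1,\dots,u_k\ge1}\Big\{\kappa\sum_{i=2}^k\frac{u_{i-1}}{u_i}+\theta\sum_{i=1}^k(u_i-1)\Big\},\qquad E(s,\theta)=\inf_{k\ge1}\frac{s+\phi_k(\theta)}k,$$
$$F(s,\theta)=\beta E(s,\theta)-s(1-\beta)-\theta\beta\,\frac{1-\alpha}{\alpha},\qquad \Gamma(\alpha,\beta;\lambda')=\max_{s,\theta\in[0,1]}F(s,\theta).$$

The maximum exists because $F$ is an infimum of affine functions.

**Theorem 4.2 (Learnable trade-offs).** *Fix $(\alpha,\beta)\in(0,1]^2$ and $\lambda'>0$, and let $\Gamma=\Gamma(\alpha,\beta;\lambda')$.*

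*(i) For every class of $N$ models, there is a learner such that, for every admissible target, with probability at least $1-\delta$,*
$$\beta_{\lambda'}(P\Vert\widehat Q)\ \ge\ \Gamma-10\sqrt{\frac{\log(N/\delta)}n}.$$

*(ii) For every $b>\Gamma$, there is a finite class of $N$ densities on $[0,2]$ with the following property. For every $n$ and every learner, some admissible target gives $\beta_{\lambda'}(P\Vert\widehat Q)<b$ with probability at least $1/(2N)$.*

The class in (ii) does not depend on $n$, so more data cannot remove the risk of failure.

### 4.2 Closed forms and thresholds

Write $\Gamma(\alpha,\beta)$ for the guarantee at the prescribed slope $\lambda'=\lambda$.

**Proposition 4.3 (Values of $\Gamma$).**

*(a) For every $\lambda'$, we have $\Gamma(\alpha,\beta;\lambda')>0$ if and only if $\beta>1/2$.*

*(b) If $1/2<\beta\le2/3$, then* $\ \Gamma(\alpha,\beta)=\dfrac{\alpha(2\beta-1)^2}{\beta-\alpha+\alpha\beta}$.

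*(c) If $\beta\ge2/3$, then* $\ \Gamma(\alpha,\beta)\le\dfrac{\beta}{2-\alpha}-(1-\beta)$, *with equality when $\alpha\ge1/3$.*

*(d) Let $\frac k{k+1}<\beta\le\frac{k+1}{k+2}$ for an integer $k\ge1$, and put $a=(k+1)\beta-k$. As $\alpha\to0$,*
$$\Gamma(\alpha,\beta)\sim ka\,(a\alpha/\beta)^{1/k}.$$

*(e) If $L=\log(1/\alpha)\ge5$, then*
$$\frac{\log(L+2\log L)}{L+2\log L}\le\Gamma(\alpha,1)\le\frac{1+\log L}{L}.$$

Precision and recall thus play very different roles. A model with perfect precision that covers half of the data yields no guarantee. A model with perfect recall yields a guaranteed recall that decays only logarithmically in its precision. In between, the exponent in (d) jumps at $\beta=2/3,3/4,4/5,\dots$

### 4.3 Guarantees on average

A user who accepts occasional failures can do better by randomising.

**Theorem 4.4 (Expected recall).** *Let $\Lambda\ge0$ solve $(1+\Lambda)e^{-\Lambda}=\alpha$, and put*
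$$\Gamma_{\rm av}=\beta^2\Big(1-\frac{\Lambda^2}{2(1+\Lambda)^2}\Big).$$
*For every $\varepsilon>0$, some learner guarantees $\mathbb E\,\beta_\lambda(P\Vert\widehat Q)\ge\Gamma_{\rm av}-\varepsilon$ on all admissible targets, with $n$ depending only on $N,\varepsilon,\alpha,\beta$. For some finite class, no learner guarantees $\Gamma_{\rm av}+\varepsilon$, whatever $n$ is.*

## 5 Optimising for a learnable trade-off

### 5.1 Choosing the right divergence

**Definition 5.1 (Training divergence).** Let $(s,\theta)$ maximise $F$, and let $E=E(s,\theta)$. For $u_0\ge0$, set
$$H(u_0)=\inf_{k\ge0}\ \inf_{u_1,\dots,u_k\ge1}\Big\{s+\sum_{i=1}^k\Big(\kappa\frac{u_{i-1}}{u_i}+\theta(u_i-1)-E\Big)\Big\}.$$
The training divergence $D_h$ is generated by $h(z)=H(1/\lambda)-zH(1/(\lambda z))$.

As an infimum of non-decreasing affine functions, $H$ is concave, non-decreasing and continuous. The choice $k=0$ gives $H\le s$, and the definition of $E$ gives $H\ge0$. Hence $h$ is convex, and $H(u)=H(0)+\int\min(1,u/t)\,\xi(dt)$ for a finite positive measure $\xi$. It follows that
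$$D_h=\int\frac{D_{\lambda t}}{\lambda t}\,\xi(dt).$$
To secure one point of the PR curve, one thus optimises a weighted area under the curve.

We first compare divergences with unlimited data and a discriminator of finite resolution. A finite partition *resolves* the class if, on each cell, the models are multiples of a common measure. Let $\bar P,\bar Q_i$ be the vectors of cell masses. Among discriminators that are constant on cells, the optimal value of the $f$-GAN objective is $D_f(\bar P\Vert\bar Q_i)$.

**Theorem 5.2 (When the PR-divergence is optimal).** *Let $\beta>1/2$ and $\lambda'=\lambda$. Take an admissible target and a resolving partition.*

*(i) Every minimiser of $D_h(\bar P\Vert\bar Q_i)$ satisfies $\beta_\lambda(P\Vert Q_i)\ge\Gamma(\alpha,\beta)$.*

*(ii) Every minimiser of $D_\lambda(\bar P\Vert\bar Q_i)$ satisfies*
$$\beta_\lambda(P\Vert Q_i)\ge\Gamma_{\rm PR}:=\frac{\alpha(2\beta-1)^2}{\beta-\alpha+\alpha\beta}.$$
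*This bound is sharp for some class of two models and some resolving partition, and remains sharp for each finite refinement of that partition.*

*(iii) $\Gamma_{\rm PR}=\Gamma(\alpha,\beta)$ if $\beta\le2/3$ or $\alpha=1$. Otherwise $\Gamma_{\rm PR}<\Gamma(\alpha,\beta)$.*

| $(\alpha,\beta)$ available in the class | Minimising $D_\lambda$ | Minimising $D_h$ |
|---|---|---|
| $(0.9,\ 0.6)$ | 0.150 | 0.150 |
| $(0.5,\ 0.9)$ | 0.376 | 0.500 |
| $(1/3,\ 1)$ | 0.333 | 0.600 |
| $(0.001,\ 1)$ | 0.001 | at least 0.22 |

*Table 1. Guaranteed recall at the prescribed slope.*

### 5.2 Training from samples

There may be exponentially many cells, so $\bar P$ cannot be estimated from $O(\log N)$ samples. A one-sided substitute is enough.

**Lemma 5.3 (Proxy for the target).** *On a finite set, consider $M\ge2$ known functionals*
$$\Phi_m(R)=\sum_xw_m(x)\min(R(x),v_m(x)),\qquad 0\le w_m\le3,\quad v_m\ge0 .$$
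*From $n$ samples of $\bar P$ one can compute a probability vector $R$ such that, with probability at least $1-\delta$,*
$$\Phi_m(\bar P)\le\Phi_m(R)+9\sqrt{\frac{\log(M/\delta)}{2n}}\qquad\text{for all }m.$$

Define $\psi(u,u')=\min(1,\kappa u/u')$, with $\psi(u,0)=1$. For a cell $x$, put $v_i(x)=\bar Q_i(x)/\lambda$ and $\psi_{ij}(x)=\psi(v_i(x),v_j(x))$. We apply the lemma to
$$\Phi^C_{ij}(R)=\sum_x\big(C-\psi_{ij}(x)\big)_+\min(R(x),v_j(x)).$$

**Algorithm 1 (Training).**

1. Compute $s,\theta,E$ as in Definition 5.1, and set $C=E+s+\theta$.
2. Quantise the likelihood ratios of the models to obtain a resolving partition (Appendix A.3).
3. Compute a proxy $R$ for the $N^2$ functionals $\Phi_{ij}^C$.
4. Return a model that minimises $D_h(R\Vert\bar Q_i)$.

Since $\phi_1=0$, we have $0\le E\le s$, and so $C\le3$.

## 6 Practical considerations

### 6.1 Training without knowing the best model

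For $\lambda\ge1$, the pair $(\alpha,\beta)$ need not be known. The PR-divergence handles $\beta\le2/3$, and a single loss handles every larger $\beta$:
$$\Delta_i(R)=\sum_x\frac{v_i(x)\,\big(v_i(x)-R(x)\big)_+}{v_i(x)+R(x)},\qquad\text{with }0/0=0.$$

**Theorem 6.1 (Adaptive training).** *Fix $\lambda\ge1$ and $\varepsilon,\delta\in(0,1)$. There is a learner using $O(\varepsilon^{-2}\log(N/(\varepsilon\delta)))$ samples such that, for every target, with probability at least $1-\delta$,*
$$\beta_\lambda(P\Vert\widehat Q)\ge\Gamma(\lambda\beta^*,\beta^*)-\varepsilon,\qquad\text{where }\beta^*=\max_j\beta_\lambda(P\Vert Q_j)\text{ and }\Gamma(0,0)=0.$$

Taking $\lambda=1$ and using Theorem 4.2(ii) and Proposition 4.3 gives the following.

**Corollary 6.2 (Sharp form of Yatracos' bound).** *With the same sample size and confidence, one can select a model with $\mathrm{TV}(P,\widehat Q)\le G(\mathrm{OPT})+\varepsilon$, where*
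$$G(x)=\begin{cases}3x-\dfrac{2x^2}{1+x},&0\le x\le1/3,\\[2mm] 3x-\dfrac{x^2}{1-x},&1/3\le x\le1/2,\\[2mm] 1,&1/2\le x\le 1.\end{cases}$$
*For each $x$, no smaller error can be guaranteed at all confidence levels, even if $\mathrm{OPT}\le x$ is known.*

### 6.2 Infinite classes

An infinite family, such as a family of normalizing flows, can be replaced by a finite $\eta$-net in $L^1$ when it has one. This lowers the best recall by at most $\eta/\lambda$. By inequality (1) below, Theorem 4.2(i) then holds with an additional error $3\eta/\lambda$, where $N$ is the size of the net.

## 7 Conclusion

We have determined which precision-recall trade-offs can be learned from samples, and a divergence that attains them. Recall $1/2$ is the threshold for any reliable guarantee. Above recall $2/3$, the PR-divergence is no longer the best training loss unless precision is perfect.

These are worst-case statistical results. A particular architecture or a smooth target may allow more, and we do not claim that Algorithm 1 is computationally efficient. Adaptation to an unknown optimum for $\lambda<1$ remains open.

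## Appendix A

### A.1 Two basic inequalities

Fix a resolving partition. On a cell $x$ we have $\min(p,q_i/\lambda')\ge\psi_{ij}(x)\min(p,q_j/\lambda)$. The integral of the last minimum over the cell is at most $\min(\bar P(x),v_j(x))$. Since $\psi\ge C-(C-\psi)_+$, summing over cells gives
$$\beta_{\lambda'}(P\Vert Q_i)\ge C\,\beta_\lambda(P\Vert Q_j)-\Phi^C_{ij}(\bar P).\tag{1}$$

**Lemma A.1.** *Let $s,\theta\in[0,1]$, $E\ge0$ and $C=E+s+\theta$. Let $H$ be continuous and concave on $[0,\infty)$, with $H(0)\ge0$, $H\le s$, and*
$$H(u)\le\kappa u/u'+\theta(u'-1)-E+H(u')\qquad(u\ge0,\ u'\ge1).\tag{2}$$
*Put $\mathcal H_i(R)=\sum_xR(x)H(v_i(x)/R(x))$, where terms with $R(x)=0$ are defined as limits. Then, for every probability vector $R$,*
$$\Phi_{ij}^C(R)\le s+\theta/\lambda+\mathcal H_j(R)-\mathcal H_i(R).\tag{3}$$

*Proof.* We show that, for all $u,u'\ge0$,
$$(C-\psi(u,u'))_+\min(1,u')\le s+\theta u'+H(u')-H(u).\tag{4}$$

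Let $u'\ge1$. Taking $u=0$ in (2) gives $\theta(u'-1)-E+H(u')\ge0$. So the right side of (4) is non-negative. Since $H\le1$, it also follows that (2) holds with $\psi(u,u')$ in place of $\kappa u/u'$. These two facts give (4).

For $u'=0$, (4) follows from $H(u)\le s+H(0)$. For $u'\in[0,1]$, the left side equals $(Cu'-\min(u',\kappa u))_+$, which is convex in $u'$, while the right side is concave. The two endpoints therefore suffice.

Now put $u=v_i(x)/R(x)$ and $u'=v_j(x)/R(x)$, multiply by $R(x)$, and sum. The limits at $R(x)=0$ exist and are finite, because $H$ is concave and $-\theta u\le H(u)\le s$ for $u\geq 1$. ∎

Suppose that $Q_j$ achieves $(\alpha,\beta)$, that $\mathcal H_i(R)\ge\mathcal H_j(R)$, and that $\Phi^C_{ij}(\bar P)\le\Phi^C_{ij}(R)+\varepsilon$. Then (1) and (3) give
$$\beta_{\lambda'}(P\Vert Q_i)\ge\beta E-s(1-\beta)-\theta\beta\frac{1-\alpha}\alpha-\varepsilon.\tag{5}$$

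### A.2 Proof of Lemma 5.3

For a discriminator $T$ with values in $[0,1]$, let
$$\ell_{m,T}(x)=w_m(x)T(x)+\sum_yw_m(y)(1-T(y))v_m(y).$$
Then $\Phi_m(R)=\min_T\langle\ell_{m,T},R\rangle$, and each $\ell_{m,T}$ takes values in an interval of length 3.

We process the samples $X_1,\dots,X_n$ in order. At time $t$, use weights $\pi_{t,m}\propto\exp(\gamma\sum_{\tau<t}g_{\tau,m})$, where $\gamma=\frac13\sqrt{2\log M/n}$ and the gains $g$ are defined below. By the minimax theorem, the function $\sum_m\pi_{t,m}\langle\ell_{m,T_m},R\rangle$, maximised in $R$ and minimised in $(T_m)_m$, has a saddle point. Denote it by $R_t$ and $(\ell_{t,m})_m$. All weights are positive, so
$$\langle\ell_{t,m},R_t\rangle=\Phi_m(R_t)\ \text{ for all }m,\qquad \sum_m\pi_{t,m}\big(\ell_{t,m}(x)-\Phi_m(R_t)\big)\le0\ \text{ for all }x.$$

Set $g_{t,m}=\ell_{t,m}(X_t)-\Phi_m(R_t)\in[-3,3]$. Hoeffding's lemma gives $\sum_m\pi_{t,m}e^{\gamma g_{t,m}}\le e^{9\gamma^2/2}$. Multiplying over $t$, we obtain for every $m$
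$$\sum_tg_{t,m}\le\frac{\log M}\gamma+\frac{9\gamma n}2=3\sqrt{2n\log M}.$$

Given the past, $g_{t,m}$ has mean at least $\Phi_m(\bar P)-\Phi_m(R_t)$ and lies in an interval of length 3. By the Azuma-Hoeffding inequality and a union bound, with probability at least $1-\delta$, for all $m$,
$$\Phi_m(\bar P)-\frac1n\sum_t\Phi_m(R_t)\le3\sqrt{\frac{2\log M}n}+3\sqrt{\frac{\log(M/\delta)}{2n}}\le9\sqrt{\frac{\log(M/\delta)}{2n}}.$$
Each $\Phi_m$ is concave, so $R=\frac1n\sum_tR_t$ works. ∎

### A.3 Proof of Theorem 4.2(i)

*Quantisation.* Take densities $q_i\in[0,1]$ with respect to $\sum_iQ_i$. Partition the space by the value of $(\lfloor q_i/\eta\rfloor)_{i\le N}$, and replace each $q_i$ by its average on each cell. This partition has at most $(1+1/\eta)^N$ cells and resolves the new class. Each model moves by at most $N\eta$ in $L^1$. By (1), working with the new class and returning the corresponding original model costs at most $N\eta(3/\lambda+1/\lambda')$. Choose $\eta$ so that this is at most $\sqrt{\log N/n}$.

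*Selection.* The function $H$ of Definition 5.1 satisfies (2), as one sees by restricting the infimum to $k\ge1$ and $u_1=u'$. Minimising $D_h(R\Vert\bar Q_i)$ is the same as maximising $\mathcal H_i(R)$. Lemma 5.3 with $M=N^2$ lets us apply (5) with $\varepsilon=9\sqrt{\log(N/\delta)/n}$. The right side of (5) is $\Gamma-\varepsilon$. ∎

### A.4 Proof of Theorem 4.2(ii)

**Lemma A.2 (Hiding the target).** *Let $U_1,\dots,U_N$ be random variables on a finite probability space, with values in $\{0\}\cup[1,\infty)$, such that $\Pr(U_j>0)=\beta$ and $\mathbb EU_j\le1/\lambda$. There are densities $Q_1,\dots,Q_N$ on $[0,2]$ with the following property. For all $n$, $\eta>0$ and $j$, there is a random target $P_j$ such that:*

1. *$Q_j$ always achieves $(\alpha,\beta)$ for $P_j$;*
2. *for every $i$, always, $\beta_{\lambda'}(P_j\Vert Q_i)\le\mathbb E[\psi(U_i,U_j)\mathbf 1_{U_j>0}]+\eta$;*
3. *the law of $n$ samples, averaged over $P_j$, is within $\eta$ in total variation of the uniform law on $[0,1]^n$.*

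*Proof.* Realise the atoms of the probability space as intervals partitioning $[0,1]$. Let $q_i=\lambda U_i$ on $[0,1]$, and spread the remaining mass uniformly on $(1,2]$.

Put $V=U_j$ where $U_j>0$, and $V=B$ elsewhere, for a large $B\ge1$. Cut the intervals into blocks of length at most $\ell$. View each block as a circle, and choose in it a uniformly placed arc of relative length $1/V$, independently across blocks. Let $p_j=V$ on the arcs and $p_j=0$ elsewhere. The mass of each block equals its length.

Then $\beta_\lambda(P_j\Vert Q_j)=\Pr(U_j>0)=\beta$, which is (1) in the list. Also $\beta_{\lambda'}(P_j\Vert Q_i)=\mathbb E\min(1,\kappa U_i/V)$, which gives the second claim for large $B$.

The block labels of the samples have the same law as under uniform sampling. Given distinct labels, the samples are independent and uniform in their blocks, after averaging over the arcs. Some label is repeated with probability at most $n^2\ell$. Taking $\ell$ small gives the third claim. ∎

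We now build suitable variables. To a run $u$ of length $k$, associate
$$a(u)=\frac1k,\qquad m(u)=\frac1k\sum_i(u_i-1),\qquad c(u)=\frac\kappa k\sum_{i=2}^k\frac{u_{i-1}}{u_i}.$$
For a finitely supported law $\rho$ on runs, denote their means by $\bar a,\bar m,\bar c$. Let $m_0=(1-\alpha)/\alpha$. Then
$$F(s,\theta)=\inf_\rho\big\{\beta\bar c+s(\beta\bar a-1+\beta)+\theta\beta(\bar m-m_0)\big\}.$$
The expression is affine in $\rho$ and in $(s,\theta)$, and the square is compact. By the minimax theorem, for each $\eta>0$ some $\rho$ satisfies
$$\beta\bar c+(\beta\bar a-1+\beta)_++\beta(\bar m-m_0)_+\le\Gamma+\eta.\tag{6}$$

Put $f=\min(1,(1-\beta)/(\beta\bar a))$. We form cyclic words with weighted positions.

- Each run $u$ of length $k$ gives the word $(u_1,\dots,u_k,0)$, with weight $f\beta\rho(u)/k$ at each position.
- It also gives the word $(u_1,\dots,u_k)$, with weight $(1-f)\beta\rho(u)/k$ at each position.
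- The word $(0)$ receives the weight $1-\beta-f\beta\bar a\ge0$.

The weights sum to one. Draw a position according to them, and let $U_j$ be the letter $j$ steps further along its word. This sequence has period $N$, for any common multiple $N\ge2$ of the word lengths. We have $\Pr(U_j>0)=\beta$ and $\mathbb EU_j=\beta(1+\bar m)$. Moreover,
$$\mathbb E[\psi(U_{j-1},U_j)\mathbf 1_{U_j>0}]\le\beta\bar c+(1-f)\beta\bar a=\beta\bar c+(\beta\bar a-1+\beta)_+,\tag{7}$$
because the first letter of a run contributes zero after a $0$, and at most one otherwise.

If $\bar m>m_0$, replace every non-zero letter $u$ by $1+(u-1)m_0/\bar m$. The mean becomes $\beta(1+m_0)=1/\lambda$. The function $\psi$ is non-decreasing in its first argument and 1-Lipschitz in its second on $[1,\infty)$. So the left side of (7) grows by at most $\beta(\bar m-m_0)$. In both cases $\mathbb EU_j\le1/\lambda$, and by (6) the left side of (7) is at most $\Gamma+\eta$.

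Choose $\eta$ with $\Gamma+2\eta<b$, and apply Lemma A.2 with tolerance $\min(\eta,1/(2N))$. On uniform samples, any learner returns some index $j-1$ (mod $N$) with probability at least $1/N$. Under $P_j$ it returns that index with probability at least $1/(2N)$ on average, and hence for some realisation of $P_j$. That model has recall less than $b$. ∎

### A.5 Proof of Proposition 4.3

*The sequence $\phi_k$ is convex in $k$*, with $\phi_0=\phi_1=0$. Take runs $(u_0,\dots,u_k)$ and $(u'_1,\dots,u'_{k-1})$, and pad the second with $u_0'=0$ and $u_k'=\infty$. Their coordinatewise maximum and minimum, with the padding removed, are two runs of length $k$ that together use the same letters. The rearrangement inequality gives
$$\frac{\max(y,y')}{\max(z,z')}+\frac{\min(y,y')}{\min(z,z')}\le\frac yz+\frac{y'}{z'},$$
and ratios involving the padding vanish. Hence $2\phi_k\le\phi_{k-1}+\phi_{k+1}$.

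We record a consequence. Let $\frac k{k+1}<\beta\le\frac{k+1}{k+2}$ and $a=(k+1)\beta-k\in(0,1-\beta]$. Since $\beta=k(1-\beta-a)+(k+1)a$, we have $\beta E\le(1-\beta-a)(s+\phi_k)+a(s+\phi_{k+1})$. Therefore
$$F(s,\theta)\le\Psi(\theta):=(1-\beta-a)\phi_k+a\phi_{k+1}-\theta(1-\alpha)/\lambda.\tag{8}$$
By convexity, $s=k\phi_{k+1}-(k+1)\phi_k$ is non-negative and gives $E=\phi_{k+1}-\phi_k$. So equality is attained in (8) whenever this $s$ is at most 1.

**(a)** If $\beta\le1/2$, then $E\le s$ gives $F\le0=F(0,0)$. Suppose $\beta>1/2$. For small $\theta$ we have $\phi_2=2\sqrt{\kappa\theta}-\theta$. Choose $s=\phi_2$. Convexity gives $E=s$, so $F=(2\beta-1)\phi_2-O(\theta)>0$.

From now on $\kappa=1$ and $\theta=t^2$. It is always optimal to take $u_1=1$. Writing $u_2=w^2$ in $\phi_3$, we get
$$\phi_2=2t-t^2,\qquad \phi_3\ge\inf_{w\ge1}\big(w^{-2}+t^2w^2+2tw\big)-2t^2.\tag{9}$$

**(b)** Use (8) with $k=1$, where $s=\phi_2\le1$. It gives
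$$\Gamma=\max_{0\le t\le1}\big\{2t(2\beta-1)-t^2(1/\lambda+\beta-1)\big\}.\tag{10}$$
For any $\beta>1/2$, this maximum is attained at $t_0=(2\beta-1)/(1/\lambda+\beta-1)\in(0,1]$ and equals $\alpha(2\beta-1)^2/(\beta-\alpha+\alpha\beta)$.

**(c)** The bound $E\le(s+\phi_2)/2$ gives
$$F\le s\Big(\frac{3\beta}2-1\Big)+\beta t-\beta t^2\,\frac{2-\alpha}{2\alpha}.$$
The right side is largest at $s=1$, $t=\alpha/(2-\alpha)$, where it has the stated value.

If $\alpha\ge1/3$, then $t\ge1/5$, and we must show that $E(1,t^2)=(1+\phi_2)/2$. The term $k=1$ is no smaller, since $\phi_2\le1$. By convexity, all $k\ge3$ are covered once $2\phi_3\ge1+3\phi_2$. By (9), it suffices that
$$g(t,w)=(2w^2-1)t^2+(4w-6)t+2w^{-2}-1\ge0\qquad(w\ge1,\ t\ge1/5).$$
For $w\le1.3$, the discriminant in $t$ is $8(w-1)\big[3(w-1)-(w+1)/w^2\big]\le0$. For $w\ge1.3$, $g$ is increasing in $t\ge1/5$. Using $w^2\ge3w-9/4$ and the AM-GM inequality,
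$$g(1/5,w)\ge2w^{-2}+1.04\,w-2.42\ge3(0.5408)^{1/3}-2.42>0 .$$

**(d)** For every $m\ge1$,
$$m\theta^{1/m}-\theta\le\phi_m\le m\theta^{1/m}+m\theta^{2/m}.$$
The lower bound is AM-GM applied to the $m-1$ ratios and to $\theta u_m$. The upper bound uses $u_i=\theta^{-(i-1)/m}$. Thus
$$\Psi(\theta)=(1+o(1))\,a(k+1)\theta^{1/(k+1)}-\theta(1-\alpha)/\lambda\qquad(\theta\to0),$$
where the $o(1)$ does not depend on $\alpha$. A maximiser of $\Psi$ satisfies $\theta=O(\lambda)$, since $\Psi(0)=0$ and $\phi_k,\phi_{k+1}$ are bounded. For small $\alpha$, equality in (8) is therefore attained there. Maximising, with $\theta\sim(a\lambda)^{(k+1)/k}$, gives $\Gamma\sim ka(a\lambda)^{1/k}$.

**(e)** Take $k=1+\lfloor L/\log L\rfloor$ and $u_i=L^{i-1}\le1/\alpha$. This run gives $F\le1/k+1/L$ for all $s,\theta$, which proves the upper bound.

For the lower bound, let $z=L+2\log L$, $s=1$, $\theta=\alpha/z$ and $E_0=(1+\log z)/z$. The inequality $y\ge1+\log y$ shows that every run satisfies
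$$\sum_{i=2}^k\frac{u_{i-1}}{u_i}\ge(k-1)E_0-\frac{\log u_k}z,\qquad\theta(u_k-1)\ge\frac{\log u_k-L}z .$$
For $L\ge5$ we have $L^2\ge ez$, which is equivalent to $1-L/z\ge E_0$. Hence $1+\phi_k\ge kE_0$ for all $k$, and $F\ge E_0-1/z=(\log z)/z$. ∎

### A.6 Proof of Theorem 5.2

**(i)** Apply (5) with $R=\bar P$ and $\varepsilon=0$.

**(ii)** For $t\in[0,1]$ and $u,u'\ge0$, we claim that
$$(2t-\psi(u,u'))_+\min(1,u')\le t^2u'+(2t-t^2)(1-\min(1,u)).$$
The right side is non-negative, so we may drop the positive part. For $u'\ge1$, the right side minus the left is then affine in $u\in[0,1]$ and non-decreasing for $u\ge1$. It equals $t^2(u'-1)\ge0$ at $u=0$ and $t^2u'+1/u'-2t\ge0$ at $u=1$. The range $u'\in[0,1]$ follows from its endpoints, as in Lemma A.1. Summing over cells, we obtain for every $R$
$$\Phi^{2t}_{ij}(R)\le t^2/\lambda+(2t-t^2)\big(1-\beta_\lambda(R\Vert\bar Q_i)\big).\tag{11}$$

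Passing to cell masses can only increase recall. So a minimiser of $D_\lambda(\bar P\Vert\bar Q_i)$ has $\beta_\lambda(\bar P\Vert\bar Q_i)\ge\beta$. By (1) and (11), its true recall is at least the maximum in (10), which is $\Gamma_{\rm PR}$.

For sharpness, take three atoms of masses $(2\beta-1,\,1-\beta,\,1-\beta)$, and let $U_1=(1,1,0)$ and $U_2=(1/t_0,0,1)$. Use the models of Lemma A.2. Fix any finite refinement of the partition formed by the atoms and $(1,2]$. With $V$ as in that lemma for $j=2$, let $p=V$ on a subset of relative measure $1/V$ of each cell in $[0,1]$, and $p=0$ elsewhere.

Then $Q_2$ achieves $(\alpha,\beta)$. Both models have $\beta_\lambda(\bar P\Vert\bar Q_i)=\beta$, so $Q_1$ is a minimiser. Its true recall tends to $(2\beta-1)t_0=\Gamma_{\rm PR}$ as $B\to\infty$. When $\alpha,\beta<1$, setting $U_1=1$ on a small part of the third atom even makes $Q_1$ the only minimiser.

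**(iii)** The cases of equality follow from Proposition 4.3(b,c). Let $\beta>2/3$ and $\alpha<1$, so that $0<t_0<1$. Take $\theta=t_0^2$. At $s=\phi_2$ we have $E=\phi_2$ and $F=\Gamma_{\rm PR}$.

The infimum in (9) is attained. The inequalities $w^{-2}+t_0^2w^2\ge2t_0$ and $w\ge1$ cannot both be equalities, so $\phi_3>2\phi_2$. By convexity, $s=\phi_2+\eta$ gives $E=\phi_2+\eta/2$ for small $\eta>0$. This choice is allowed because $\phi_2<1$, and it raises $F$ by $\eta(3\beta/2-1)>0$. ∎

### A.7 Proof of Theorem 6.1

By Proposition 4.3(a–c), the map $\beta\mapsto\Gamma(\lambda\beta,\beta)$ is continuous on $[0,1/\lambda]$. Quantisation therefore costs arbitrarily little, and we assume a resolving partition.

Apply Lemma 5.3 to all $\Phi_{ij}^C$, with $C$ on a grid of $[0,3]$ of mesh at most $\varepsilon/2$. These functionals are non-decreasing and 1-Lipschitz in $C$. With the stated number of samples and probability at least $1-\delta$, we obtain
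$$\Phi^C_{ij}(\bar P)\le\Phi_{ij}^C(R)+\varepsilon\qquad\text{for all }i,j\text{ and }C\in[0,3].$$
Let $Q_j$ be a best model, and write $\beta=\beta^*$ and $\alpha=\lambda\beta$. Taking $i=j$ and $C=2$ gives $\beta_\lambda(R\Vert\bar Q_j)\ge\beta-\varepsilon$.

The learner minimises $\Delta_i(R)$ among the models with $\beta_\lambda(R\Vert\bar Q_i)\ge2/3-\varepsilon$. If there are none, it maximises $\beta_\lambda(R\Vert\bar Q_i)$.

If $\beta\le1/2$, there is nothing to prove. If $1/2<\beta\le2/3$, both rules give $\beta_\lambda(R\Vert\bar Q_i)\ge\beta-\varepsilon$. Then (1), (10) and (11) give recall at least $\Gamma(\alpha,\beta)-2\varepsilon$.

Suppose that $\beta>2/3$. Then $j$ is a candidate, so $\Delta_i(R)\le\Delta_j(R)$. Put $t=\alpha/(2-\alpha)\in[1/2,1]$, and set
$$\mu=\frac{(1+t)^2}2,\quad s=1,\quad\theta=t^2,\quad E=\mu-t^2,\quad H(u)=Eu-\mu\,\frac{u(u-1)_+}{u+1}.$$
We check the hypotheses of Lemma A.1. The function $H$ is concave and $H(0)=0$. For $u\ge1$,
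$$H(u)=\mu-t^2u+J(u),\qquad J(u)=\mu\,\frac{u-1}{u+1}.$$
Its maximum is $H(1/t)=1$. Condition (2) reads $H(u)\le u/u'+J(u')$. With $u=w^2$ and $y=1+1/u'$,
$$\frac u{u'}+J(u')=w^2y+\frac{(1+t)^2}y-w^2-\mu\ \ge\ \mu-(1+t-w)^2 .$$
For $1\le w\le1+t$, this lower bound minus $H(w^2)$ equals
$$(w-1)\Big[(1+t)\big(1+t-(1-t)w\big)-\mu\,\frac{w+1}{w^2+1}\Big]\ge(w-1)\big[t(1+t)^2-\mu\big]\ge0 .$$
For $w\ge1+t$, monotonicity in $u$ gives $u/u'+J(u')\ge\mu\ge1\ge H(u)$. For $u\le1$, both sides are affine in $u$ and the inequality holds at both endpoints. This proves (2).

Finally $\mathcal H_i(R)=E/\lambda-\mu\Delta_i(R)$, so (5) applies. Its right side is $\beta/(2-\alpha)-(1-\beta)-\varepsilon=\Gamma(\alpha,\beta)-\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

### A.8 Proof of Theorem 4.4

Here $\kappa=1$. For a finite measure $\nu$ on $[1,\infty)$, let
$$\mathcal E(\nu)=\iint\psi\,d\nu\,d\nu=\frac12\iint K\,d\nu\,d\nu,\qquad K(u,u')=1+e^{-|\log u-\log u'|}.$$
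The kernel $K$ is positive semidefinite. Put $c=1/(1+\Lambda)$, $C=\beta(1+2c)$, $\theta=\beta ce^{-\Lambda}$, and
$$\nu^*=\beta c\big(\delta_1+\mathbf 1_{[1,e^\Lambda]}(u)\,du/u\big).$$
This measure has mass $\beta$ and first moment $1/\lambda$. Direct integration gives $\int K(u,\cdot)\,d\nu^*=C-\theta u$ for $1\le u\le e^\Lambda$. For larger $u$ the integral is $\beta+\beta ce^\Lambda/u\ge C-\theta u$. Hence $\mathcal E(\nu^*)=(C\beta-\theta/\lambda)/2=\Gamma_{\rm av}$. Positive semidefiniteness, applied to $\nu-\nu^*$, yields
$$\int(C-\theta u)\,d\nu-\mathcal E(\nu)\le\Gamma_{\rm av}.\tag{12}$$

*Attainability.* Quantise as in A.3, and let $R$ be the empirical distribution on cells. The number of cells is bounded independently of the domain. So $\mathbb E\|R-\bar P\|_1$ can be made arbitrarily small with a sample size of the stated kind.

For a law $\sigma$ on models, an index $j$ and a set $S$ of cells, let
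$$W(\sigma;j,S)=\sum_{x\in S}\Big(C-\sum_i\sigma_i\psi_{ij}(x)\Big)\min(R(x),v_j(x)).$$
The argument for (1) shows that a model drawn from $\sigma$ has expected recall at least $C\beta-\max_{j,S}W(\sigma;j,S)-3\|R-\bar P\|_1$. It therefore suffices to find $\sigma$ with $\max_{j,S}W\le\Gamma_{\rm av}+\theta/\lambda$.

By the minimax theorem, it is enough to obtain this bound on average against each law $\pi$ on pairs $(j,S)$. Take $\sigma$ to be the first marginal of $\pi$. For a cell with $R(x)>0$, write $u_j=v_j(x)/R(x)$ and
$$\nu_x=\sum_{(j,S):\,x\in S}\pi(j,S)\min(1,u_j)\,\delta_{\max(1,u_j)} .$$
We have $\psi(u_i,u_j)\ge\min(1,u_i)\,\psi(\max(1,u_i),\max(1,u_j))$. So the contribution of this cell to the average of $W$ is at most $R(x)\big[\int C\,d\nu_x-\mathcal E(\nu_x)\big]$. By (12), this is at most $R(x)\Gamma_{\rm av}+\theta\sum_j\sigma_jv_j(x)$. Cells with $R(x)=0$ contribute nothing. Summing over cells gives the bound.

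*Optimality.* Let $U_1,\dots,U_N$ be independent with law $\nu^*+(1-\beta)\delta_0$, rounded down to a fine finite grid containing 0 and 1. For $i\ne j$, we then have $\mathbb E[\psi(U_i,U_j)\mathbf 1_{U_j>0}]\le\Gamma_{\rm av}+\eta$. Apply Lemma A.2. On uniform samples, some index $j$ is returned with probability at most $1/N$. For some realisation of $P_j$, the expected recall is therefore at most $\Gamma_{\rm av}+3\eta+1/N$. Take $\eta$ small and $N$ large. ∎
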